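# The Exact Rate of MMD Quantization with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for sampling, integration and data compression return $N$ equally weighted points and are assessed by their maximum mean discrepancy (MMD) to a target. For light-tailed targets on $\mathbb R^d$, the best general bound is $\operatorname{polylog}(N)/N$, although experiments with the Gaussian kernel suggest faster decay. We determine the optimal exponent. If the kernel has lengthscale $\ell$ and the target has Gaussian tails of scale $\sigma$, then in every fixed dimension the smallest achievable MMD is

$$N^{-\theta\coth\theta+o(1)},\qquad \sinh\theta=\frac{\ell}{\sqrt2\,\sigma}.$$

The exponent is always finite and larger than one. For tails of order $e^{-|x|^p}$, it equals one when $p<2$ and is infinite when $p>2$. Projected gradient descent on the MMD attains every smaller exponent in polynomially many steps. In one dimension, we also obtain the exact exponential rates of optimally weighted kernel quadrature and of approximating a Gaussian by finite Gaussian mixtures.

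## 1 Introduction

Replacing a distribution $\mathbb Q$ on $\mathbb R^d$ by a few representative points is a basic task in computational statistics and machine learning. Kernel herding (Chen et al., 2010), Stein variational gradient descent (Liu and Wang, 2016), MMD gradient flow (Arbel et al., 2019) and kernel thinning (Dwivedi and Mackey, 2024) all give their points equal weights. None of them can improve on the *quantization error*

$$e_N(\mathbb Q):=\inf_{x_1,\dots,x_N\in\mathbb R^d}\operatorname{MMD}(\mathbb P_x,\mathbb Q),\qquad \mathbb P_x:=\frac1N\sum_{i=1}^N\delta_{x_i}.$$

Independent samples give $e_N=O(N^{-1/2})$. For smooth kernels and light-tailed targets, Xu et al. (2022) proved $e_N\le(\log N)^{O(d)}/N$, and kernel thinning attains bounds of this form. To our knowledge, these remain the best general bounds. Xu et al. also reported steeper empirical slopes in low dimension.

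Sharp rates are available in other settings, including Sobolev kernels on spheres (Brauchart et al., 2014) and power kernels with Ahlfors-regular targets (Colasanto et al., 2026). These results do not cover the standard benchmark of a Gaussian kernel and a Gaussian target. Moreover, the objective is non-convex, so a bound on its minimum does not describe the points that gradient methods find (Chen et al., 2026). This leaves the following question:

> *What is the optimal MMD rate of equally weighted points for the Gaussian kernel, and can a gradient method attain it?*

### 1.1 Contributions

1. We determine the exponent of $e_N(\mathbb Q)$ for a class of targets that includes all finite mixtures of non-degenerate Gaussians (Theorem 4.2).
2. We show that every stationary point of a suitably constrained MMD objective has nearly this exponent, and that projected gradient descent attains it (Theorem 4.3).
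3. We show that Matérn and inverse multiquadric kernels cannot beat the exponent one on targets with Gaussian or heavier tails (Corollary 4.4).
4. On the line, we find the optimal error with free weights up to a polynomial factor. The same proof gives the exact exponent for approximating a Gaussian by finite Gaussian mixtures (Theorem 4.5).

## 2 Background

**Maximum mean discrepancy.** Let $k_\ell(x,y)=\exp(-|x-y|^2/(2\ell^2))$, with reproducing kernel Hilbert space $\mathcal H_\ell$ and norm $\|\cdot\|_\ell$. The mean embedding of a measure $\mathbb P$ is $m_{\mathbb P}=\int k_\ell(x,\cdot)\,d\mathbb P(x)$. The *witness function* $f=m_{\mathbb P}-m_{\mathbb Q}$ satisfies (Gretton et al., 2012)

$$\operatorname{MMD}^2(\mathbb P,\mathbb Q)=\|f\|_\ell^2=\int f\,d(\mathbb P-\mathbb Q).$$

We use three standard facts. They follow from the reproducing property and the formula $\|f\|_\ell^2=c_d\,\ell^{-d}\int|\hat f(\omega)|^2e^{\ell^2|\omega|^2/2}d\omega$.

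- **(F1)** We have $\|f\|_\infty\le\|f\|_\ell$, and $\|\partial^\beta f\|_\infty\le C_\beta\|f\|_\ell$ for every multi-index $\beta$.
- **(F2)** Restriction to a line does not increase the norm. Norms multiply under tensor products.
- **(F3)** If $\ell'<\ell$, then $\|f\|_{\ell'}\le(\ell/\ell')^{d/2}\|f\|_\ell$. Also, $\|\partial_vf\|_{\ell'}\le C_{\ell,\ell'}\|f\|_\ell$ for unit vectors $v$.

**Hermite functions.** Let $h_0,h_1,\dots$ be the orthonormal Hermite functions in $L^2(\mathbb R)$ (Szegő, 1975). Each $h_k(y)$ is $e^{-y^2/2}$ times a polynomial of degree $k$, and

$$|h_k|\le1,\qquad yh_k=\sqrt{\tfrac k2}\,h_{k-1}+\sqrt{\tfrac{k+1}2}\,h_{k+1}.$$

Cauchy–Schwarz with the weight $1+y^2$ gives $\|h_k\|_{L^1}\le C\sqrt{k+1}$. For $s>0$ and $c_s=\sqrt{\pi(1-e^{-4s})}$, Mehler's formula states that

$$c_s\sum_{k\ge0}e^{-2sk}h_k(y)h_k(y')=\exp\Big(-\frac{y^2+y'^2}{2}\tanh s-\frac{(y-y')^2}{2\sinh 2s}\Big).\tag{1}$$

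Taking $y'=y$ gives

$$h_k(y)^2\le c_s^{-1}\exp(2sk-y^2\tanh s).\tag{2}$$

## 3 Projected MMD Descent

Let $q$ be the density of $\mathbb Q$. The algorithm has two stages and two parameters $\delta,\kappa>0$.

**Stage I.** Draw independent *anchors* $z_1,\dots,z_N$ from $\mathbb Q$ conditioned on

$$B:=\{x:q(x)\ge N^{-1+\delta}\}.$$

Set $\rho=N^{-\kappa}$ and $\mathcal X=\{x\in(\mathbb R^d)^N:|x_i-z_i|\le\rho\text{ for all }i\}$.

**Stage II.** Start from $x^{(0)}=z$. Let $f_t$ be the witness function of $x^{(t)}$, and let $\Pi_i$ project onto the ball of radius $\rho$ about $z_i$. Update

$$x_i^{(t+1)}=\Pi_i\Big(x_i^{(t)}-\tfrac{\ell^2}{4}\nabla f_t(x_i^{(t)})\Big).\tag{3}$$

Each step takes $O(N^2)$ kernel evaluations and $N$ evaluations of $\nabla m_{\mathbb Q}$, which has a closed form for Gaussian mixtures.

For $x\in\mathcal X$ with witness $f$, we measure stationarity by

$$\operatorname{Gap}(x):=\max_{y\in\mathcal X}\frac1N\sum_i\nabla f(x_i)\cdot(x_i-y_i)=\frac1N\sum_i\Big[\nabla f(x_i)\cdot(x_i-z_i)+\rho|\nabla f(x_i)|\Big].$$

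It vanishes exactly at the first-order stationary points of $\operatorname{MMD}^2$ on $\mathcal X$.

## 4 Theoretical Results

Throughout, $d$, $\ell$ and $\mathbb Q$ are fixed.

**Assumption 4.1 (Tails).** The density $q$ is continuous and positive. There are $p>0$ and a continuous function $V$, positive away from the origin, such that

$$V(sx)=|s|^pV(x)\ \text{ for all }s\in\mathbb R,\qquad \frac{-\log q(x)}{V(x)}\to1\ \text{ as }|x|\to\infty.$$

When $p=2$, define $\sigma$ by $1/(2\sigma^2)=\min_{|u|=1}V(u)$.

The assumption requires neither differentiability nor log-concavity. A finite mixture of Gaussians with covariances $\Sigma_j\succ0$ satisfies it with $p=2$ and $\sigma^2=\max_j\lambda_{\max}(\Sigma_j)$. A posterior with Gaussian prior and Lipschitz log-likelihood, as in logistic regression, satisfies it with the $\sigma$ of the prior.

### 4.1 Equal weights

Define

$$\alpha:=\begin{cases}1,&p<2,\\ \theta\coth\theta,\quad\text{where }\sinh\theta=\ell/(\sqrt2\sigma),&p=2,\\ \infty,&p>2.\end{cases}$$

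**Theorem 4.2 (Optimal exponent).** *Suppose Assumption 4.1 holds. If $p\le2$, then $e_N(\mathbb Q)=N^{-\alpha+o(1)}$. If $p>2$, then $e_N(\mathbb Q)=O(N^{-a})$ for every $a>0$.*

The proof is in Appendix B. For $p=2$, the exponent increases continuously from $1$ to $\infty$ with the ratio $\ell/\sigma$. It does not otherwise depend on the dimension.

| $\ell/\sigma$ | $1/2$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|
| Exponent in Xu et al. (2022) | 1 | 1 | 1 | 1 |
| Optimal exponent $\alpha$ | 1.04 | 1.14 | 1.40 | 1.87 |

The upper bound comes from a gradient-dominance inequality that holds on all of $\mathcal X$.

**Theorem 4.3 (Convergence of projected MMD descent).** *Suppose Assumption 4.1 holds, and let $0<a<\alpha$. There are $\delta,\kappa>0$ such that, with probability tending to one as $N\to\infty$,*

$$\operatorname{MMD}^2(\mathbb P_x,\mathbb Q)\le 2\operatorname{Gap}(x)+N^{-2a}\qquad\text{for all }x\in\mathcal X.\tag{4}$$

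*On this event, every stationary point in $\mathcal X$ has MMD at most $N^{-a}$, and the iterates (3) satisfy*

$$\operatorname{MMD}^2(\mathbb P_{x^{(t)}},\mathbb Q)\le N^{-2a}+\frac{64}{\ell^2t}\qquad\text{for all }t\ge1.$$

The proof is in Appendix A. Letting $\ell\to0$ in the lower bound gives a result for other common kernels, proved in Appendix B.

**Corollary 4.4 (Other kernels).** *Suppose Assumption 4.1 holds with $p\le2$. Then $e_N(\mathbb Q)\ge N^{-1-o(1)}$ for every Matérn kernel, and $e_N(\mathbb Q)=N^{-1+o(1)}$ for every inverse multiquadric kernel.*

**Remark (Origin of the exponent).** Take $d=\sigma=1$. Multiplication by $e^{-t^2/2}$ maps the unit ball of $\mathcal H_\ell$ to Hermite series in $t\sqrt{\coth\theta}$ whose coefficients decay like $e^{-\theta k}$. The terms of degree at most $m$ are concentrated on $t^2/2\le m\tanh\theta$. Points of mass $1/N$ can resolve the target only where $t^2/2\le\log N$. They can therefore integrate about $m=\coth\theta\,\log N$ terms, leaving an error $e^{-\theta m}=N^{-\alpha}$.

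**Remark (Relation to existing techniques).** Mercer expansions of the Gaussian kernel have a free scale parameter (Fasshauer and McCourt, 2012), and Karvonen and Särkkä (2019) used them for quadrature. We choose the expansion associated with the *square* of the Gaussian density, which makes the upper and lower bounds meet. Lemma D.2 is an RKHS version of the restricted-range inequalities of Mhaskar and Saff (1984).

The perturbation argument behind (4) adapts ideas from spherical designs (Sloan and Womersley, 2009; Bondarenko et al., 2013); see also Kane (2015). The obstruction that small quadrature weights pose to equal weights goes back to Bernstein (1937). Diakonikolas et al. (2025) use the related fact that $N$ equal weights can match only $\Theta(\log N)$ Gaussian moments.

### 4.2 Free weights

With free weights, exponential convergence is known for Gaussian targets (Kuo and Woźniakowski, 2012; Karvonen et al., 2021). A related problem, studied by Wu and Verdú (2010), is to approximate a Gaussian by a finite mixture of narrower Gaussians. Ma et al. (2025) determined its exponent up to constant factors. To our knowledge, the exact exponent was not known for either problem.

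**Theorem 4.5 (Free weights on the line).** *Let $d=1$ and $\sinh\theta=\ell/(\sqrt2\sigma)$. There are $c,C>0$, depending only on $\ell$ and $\sigma$, such that the following hold for all $n\ge1$.*

*(i) The infimum of the MMD to $\mathcal N(0,\sigma^2)$, over $n$ nodes with arbitrary real weights, lies between $cn^{-1/2}e^{-2\theta n}$ and $Cn^{3/2}e^{-2\theta n}$.*

*(ii) Let $\ell=1$ and let $g$ be the density of $\mathcal N(0,1+\sigma^2)$. Over mixtures $u$ of at most $n$ unit-variance Gaussians, the infimum of each of*

$$\int(\sqrt u-\sqrt g)^2,\qquad \operatorname{KL}(u\|g),\qquad \chi^2(u\|g)$$

*lies between $cn^{-1}e^{-4\theta n}$ and $Cn^3e^{-4\theta n}$.*

The proof is in Appendix C. On the line, $N$ equally weighted points are thus as accurate as $(\tfrac12\coth\theta+o(1))\log N$ freely weighted points.

## 5 Conclusions and Future Work

For the Gaussian kernel, Gaussian tails mark the transition between the rate $1/N$ and superpolynomial rates. We found the exact exponent at this transition and showed that a projected gradient method approaches it.

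Our equal-weight results are asymptotic in fixed dimension, and we have not quantified the $o(1)$ term. It would be useful to know the rate when $d$ grows with $N$. The descent guarantee also relies on the anchors and the projection. Whether unconstrained MMD descent attains the same exponent remains open.

---

## Appendix A: Proof of Theorem 4.3

**Additional notation.** Write $L=\log N$ and $K_A=\{V\le AL\}$, and take $N$ sufficiently large. Assumption 4.1 gives $|\log q+V|\le\xi V+C_\xi$ for every $\xi>0$. Together with the continuity and homogeneity of $V$, this yields the following for each fixed $A$, uniformly in $x\in K_A$:

$$\begin{gathered}|x|\le N^{o(1)},\qquad q(x)=N^{o(1)}e^{-V(x)},\qquad \mathbb Q(K_A^c)\le N^{-A+o(1)},\\ V(x+y)=V(x)+o(L)\quad\text{when }|y|=o(L^{1/p}).\end{gathered}\tag{5}$$

All $o(1)$ terms below are uniform over configurations and witness functions.

Fix $a'\in(a,\alpha)$, and take $\delta,c$ from Lemma D.3 applied to $a'$. Set

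$$\kappa=\min\Big\{\frac c2,\frac{\delta}{24d}\Big\},\qquad \eta=\frac{\kappa}{2d+2}.$$

By (5), $K_{1-3\delta/2}\subset B\subset K_{1-\delta/2}$.

**Step One: the anchors.** Tile $\mathbb R^d$ by cubes of side $\rho^2$, and keep the cubes $S$ that meet $B$. There are at most $N^{o(1)}\rho^{-2d}$ of them. If $V_S$ is the value of $V$ at the centre of $S$, then $\mathbb Q(S)=N^{o(1)}\rho^{2d}e^{-V_S}$. Define

$$\Delta=\sum_Se^{V_S}\,|\mathbb P_z(S)-\mathbb Q(S\cap B)|.$$

The variable $\mathbb P_z(S)$ has mean $\mathbb Q(S\cap B)/\mathbb Q(B)$ and variance at most $2\mathbb Q(S)/N$. Also $e^{V_S}\le N^{1-\delta/2+o(1)}$ and $\mathbb Q(B^c)\le N^{-1/2}$. Hence

$$\mathbb E\Delta\le N^{o(1)}\big(\rho^{-d}N^{-\delta/4}+N^{-1/2}\big).$$

Since $(3d+2)\kappa<\delta/4$, Markov's inequality gives $\Delta\le\rho^{2d+2}$ with probability tending to one. We work on this event, where

$$\sum_Se^{V_S}\big(\mathbb P_z(S)+\mathbb Q(S)\big)\le N^{o(1)},\qquad \mathbb P_z(S)\ge N^{-o(1)}\rho^{2d}e^{-V_S}\ \text{ for }S\subset B.\tag{6}$$

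Fix a configuration in $\mathcal X$ with witness $f$, and put

$$G=\sup_y|\nabla f(y)|e^{-V(y)},\qquad \varepsilon=N^{-a'}\|f\|_\ell.$$

**Step Two: the Hessian.** For a smooth function $\varphi$, an integer $n\ge2$ and $r>0$,

$$|\varphi'(0)|\le C_n\Big(r^{-1}\sup_{[-r,r]}|\varphi|+r^{n-1}\sup_{[-r,r]}|\varphi^{(n)}|\Big).$$

This follows from Taylor's theorem and the equivalence of norms on polynomials of degree less than $n$. Apply it to $\varphi(t)=\partial_vf(y+tu)$ for unit vectors $u,v$, with $r=N^{-\eta}$ and a fixed $n$ satisfying $(n-1)\eta\ge a'$. By (F1) and (5),

$$\|\nabla^2f(y)\|\le N^{\eta+o(1)}(G+\varepsilon)e^{V(y)}\qquad\text{for }y\in K_1.\tag{7}$$

**Step Three: the integration error of the anchors.** Let $f_0=f-f(0)$. Since $V$ increases along rays, $|f_0(y)|\le|y|Ge^{V(y)}$. On a cube $S$, the oscillation of $f_0$ is at most $N^{o(1)}\rho^2Ge^{V_S}$. Replacing $f_0$ by its values at the cube centres and using (6), we obtain

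$$\Big|\int f_0\,d\mathbb P_z-\int_Bf_0\,d\mathbb Q\Big|\le N^{o(1)}(\rho^2+\Delta)G.$$

Now take $y\notin B$ and consider the segment $[0,y]$. On its part inside $K_{1-2\delta}$,

$$|\nabla f|\le GN^{1-2\delta}\le N^{-\delta/2}Ge^{V(y)}.$$

On the remaining part, Lemma D.3 gives $|\nabla f|\le(N^{-c}G+\varepsilon)e^{V(y)}$. Therefore

$$|f_0(y)|\le|y|(\rho^2G+\varepsilon)e^{V(y)}.$$

Integrate this bound over $K_{a'+1}\setminus B$, and use $|f_0|\le2\|f\|_\ell$ outside $K_{a'+1}$. By (5), the contributions combine to give

$$\Big|\int f\,d(\mathbb P_z-\mathbb Q)\Big|\le N^{o(1)}(\rho^2G+\varepsilon).\tag{8}$$

**Step Four: gradient dominance.** Let $M=N^{-1}\sum_i|\nabla f(x_i)|$. Expand $f(z_i)$ about $x_i$, and bound the average remainder by (6) and (7). With (8) and the definition of $\operatorname{Gap}$,

$$\begin{aligned}\|f\|_\ell^2&=\frac1N\sum_i\big(f(x_i)-f(z_i)\big)+\int f\,d(\mathbb P_z-\mathbb Q)\\&\le\operatorname{Gap}(x)-\rho M+\rho^2N^{\eta+o(1)}G+N^{o(1)}\varepsilon.\end{aligned}\tag{9}$$

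If $G\le4\varepsilon$, the last term absorbs the term containing $G$.

Suppose that $G>4\varepsilon$. The supremum defining $G$ is attained at some $y^*$, and Lemma D.3 forces $y^*\in K_{1-2\delta}$. By (7),

$$|\nabla f(y)|\ge\tfrac12Ge^{V(y^*)}\qquad\text{whenever }|y-y^*|\le N^{-2\eta}.$$

The concentric ball of half this radius lies in $B$ and contains at least $c_dN^{-2d\eta}\rho^{-2d}$ cubes. Every particle anchored in one of these cubes lies in the larger ball, because $\rho=o(N^{-2\eta})$. Thus (6) gives $M\ge N^{-2d\eta-o(1)}G$. Since $\rho N^\eta=N^{-(2d+1)\eta}$, the term $\rho M$ in (9) dominates the term containing $G$.

In both cases,

$$\|f\|_\ell^2\le\operatorname{Gap}(x)+N^{-a}\|f\|_\ell\le\operatorname{Gap}(x)+\tfrac12\|f\|_\ell^2+\tfrac12N^{-2a},$$

which proves (4).

**Step Five: the iterates.** Equip configurations with the inner product $N^{-1}\sum_iu_i\cdot v_i$. The gradient of $F=\tfrac12\operatorname{MMD}^2$ is then $(\nabla f(x_i))_i$. Its second derivative in direction $u$ is

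$$\Big\|\frac1N\sum_iu_i\cdot\nabla_1k_\ell(x_i,\cdot)\Big\|_\ell^2+\frac1N\sum_iu_i^\top\nabla^2f(x_i)u_i\le\frac{1+\sqrt3\|f\|_\ell}{\ell^2}\|u\|^2\le\frac4{\ell^2}\|u\|^2,$$

where we used $\|f\|_\ell\le\sqrt2$. The update (3) minimizes the resulting quadratic upper bound over $\mathcal X$.

Compare the update with $x+s(y-x)$, where $y$ attains the gap. Writing $D_t=F(x^{(t)})-N^{-2a}/2$ and using (4), we get

$$D_{t+1}\le(1-s)D_t+8\rho^2s^2/\ell^2\qquad\text{for all }s\in[0,1].$$

As in the standard Frank–Wolfe analysis (Jaggi, 2013), induction with $s=2/(t+2)$ gives $D_t\le32\rho^2/(\ell^2(t+2))$ for $t\ge1$. ∎

## Appendix B: Proofs of Theorem 4.2 and Corollary 4.4

The upper bounds in Theorem 4.2 follow from Theorem 4.3. For the lower bounds, fix any $\delta\in(0,1)$.

### B.1 The case $p<2$

Choose $z$ with $V(z)=(1+\delta)L$, and let $r=\ell\sqrt{6L}$. The kernel is at most $N^{-3}$ at distances beyond $r$. Since $r=o(L^{1/p})$, (5) gives

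$$m_{\mathbb Q}(y)=N^{-1-\delta+o(1)}\qquad\text{for }|y-z|\le r.$$

If some point $x_i$ is within distance $r$ of $z$, then the witness satisfies $f(x_i)\ge1/N-N^{-1-\delta+o(1)}$. Otherwise, $-f(z)\ge N^{-1-\delta-o(1)}-N^{-3}$. In either case, $\|f\|_\ell\ge N^{-1-\delta-o(1)}$ by (F1). Letting $\delta\to0$ proves the claim.

### B.2 The case $p=2$

Rescale and rotate so that $\sigma=1$ and $V(t,0)=t^2/2$, where $x=(t,x')\in\mathbb R\times\mathbb R^{d-1}$. Then $V(x)\ge|x|^2/2$. Let $\tau=\coth\theta$. Suppose, for a contradiction, that for arbitrarily large $N$ some configuration has MMD at most $N^{-(1+\delta)^3\alpha}$.

**Step One: reduction to the line.** Each point satisfies

$$\frac1N\le m_{\mathbb P_x}(x_i)\le m_{\mathbb Q}(x_i)+\frac1{2N}.$$

Since $m_{\mathbb Q}(x)\le Ce^{-c|x|^2}$, it follows that $|x_i|=O(\sqrt L)$.

Let $w(x')=\exp(-|x'|^2/(2L^2))$, with $w=1$ if $d=1$. Then $w(x_i')\ge1/2$ for every $i$, and $\|w\|_\ell\le N^{o(1)}$ by (F3). Put $\bar q(t)=\int q(t,x')w(x')\,dx'$. By (F2), every $\varphi\in\mathcal H_\ell(\mathbb R)$ satisfies

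$$\Big|\frac1N\sum_iw(x_i')\varphi(t_i)-\int\varphi\,\bar q\Big|\le N^{-(1+\delta)^3\alpha+o(1)}\|\varphi\|_\ell.\tag{10}$$

For fixed $A$, we have $\bar q(t)=N^{o(1)}e^{-t^2/2}$ on $\{t^2/2\le AL\}$. The upper bound uses $V(x)\ge|x|^2/2$, and the lower bound follows by integrating over $|x'|\le1$. Outside this interval, $\bar q$ has mass at most $N^{-A+o(1)}$.

**Step Two: test functions.** Set

$$R=\sqrt{2(1+\delta)L},\qquad \lambda=\tau R^2/4,\qquad n=\lfloor(1+\delta)\lambda\rfloor.$$

The Hermite generating function gives

$$\psi(t):=\pi^{-1/4}e^{-\tau(t-R)^2/4}=\sum_{k\ge0}\Big(e^{-\lambda}\frac{\lambda^k}{k!}\Big)^{1/2}h_k\big(t\sqrt{\tau/2}\big).$$

Let $\psi_n$ be the sum over $k\le n$. The first omitted Poisson weight is exponentially small in $\lambda$, and later weights decrease by a factor of at least $1+\delta$. Hence $\|\psi-\psi_n\|_\infty\le N^{-c_1}$ for some $c_1>0$.

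Let $b=\eta\sqrt L$, where the constant $\eta>0$ is small enough that

$$\frac{\tau\eta^2}4<c_1,\qquad \frac{(R-b)^2}{2}-\frac{\tau b^2}{2}\ge(1+\delta/2)L.\tag{11}$$

Define

$$\varphi_0(t)=e^{t^2/2}\psi_n(t)^2\ge0,\qquad \varphi_1(t)=\big(b^2-(t-R)^2\big)\varphi_0(t).$$

Each $e^{-t^2/2}\varphi_j$ is $e^{-\tau t^2/2}$ times a polynomial of degree at most $2n+2$. It therefore lies in the span of $h_k(\sqrt\tau t)$ for $k\le2n+2$. Its $L^2$ norm is $O(L)$, by $\|\psi_n\|_\infty\le1$ and the three-term recurrence. Since $2n\le(1+\delta)^2\tau L$, Lemma D.1 gives

$$\|\varphi_j\|_\ell\le N^{(1+\delta)^2\alpha+o(1)}.$$

For both test functions, the right-hand side of (10) is thus at most $N^{-\delta}$.

**Step Three: the contradiction.** Take $A=4\alpha+1$. By (F1), the region $t^2/2>AL$ contributes at most $N^{-1+o(1)}$ to $\int|\varphi_j|\bar q$. On the remaining interval, $e^{t^2/2}\bar q(t)=N^{o(1)}$. Consequently,

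$$\int\varphi_0\bar q\le N^{o(1)}.\tag{12}$$

For $\varphi_1$, the interval $|t-R|\le1$ contributes at least $N^{-o(1)}$. The function is negative only where $|t-R|>b$, and there $\psi_n^2$ is bounded by a fixed negative power of $N$. Hence $\int\varphi_1\bar q\ge N^{-o(1)}$.

By (10), some point has $\varphi_1(t_i)>0$, so $|t_i-R|<b$. At this point, (11) gives $\psi_n(t_i)\ge\psi(t_i)/2$ and $\varphi_0(t_i)\ge cN^{1+\delta/2}$. Since $\varphi_0\ge0$,

$$\frac1N\sum_jw(x_j')\varphi_0(t_j)\ge\frac c2N^{\delta/2}.$$

This contradicts (10) and (12). As $\delta$ was arbitrary, $e_N(\mathbb Q)\ge N^{-\alpha-o(1)}$. ∎

### B.3 Proof of Corollary 4.4

For every $\ell>0$, the spectral density of a Matérn or inverse multiquadric kernel is at least $c_\ell e^{-\ell^2|\omega|^2/2}$. Its MMD therefore dominates a constant multiple of the Gaussian MMD with lengthscale $\ell$. Apply Theorem 4.2 and let $\ell\to0$ to obtain the lower bounds.

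For $a'<1$, Lemma D.3 and Steps One to Four of Appendix A use only (F1), up to constants. This property also holds for inverse multiquadric kernels. Applying (4) at a minimizer over $\mathcal X$ gives the upper bound. ∎

## Appendix C: Proof of Theorem 4.5

For nodes $y_1,\dots,y_n$ and real weights $W_i$, define

$$b_k=\sum_iW_ih_k(y_i)-\int h_k,\qquad E^2=\sum_{k\ge0}e^{-2\theta k}b_k^2.$$

**Step One: a lower bound on $E$.** We use the classical test with a square that vanishes at the nodes. Choose $\psi$ in the span of $h_j(y/\sqrt2)$, $0\le j\le n$, such that $\psi(y_i)=0$ for all $i$ and $\int\psi^2=1$. Then $\psi^2=\sum_{k\le2n}a_kh_k$, where

$$\sum_ka_kb_k=-1,\qquad \|a\|_2\le\|\psi\|_\infty\le\sqrt{n+1}.\tag{13}$$

Cauchy–Schwarz gives $E\ge e^{-2\theta n}/\sqrt{n+1}$.

**Step Two: an upper bound on $E$.** Let $v_i$ be the zeros of $h_n$. The three-term recurrence implies $v_i^2\le2(n-1)$. Take

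$$y_i=\sqrt2\,v_i,\qquad W_i=2\sqrt2/h_n'(v_i)^2>0.$$

This is the Gauss–Hermite rule, so $b_k=0$ for $k<2n$.

Since $h_n''=-(2n+1-v^2)h_n$, differentiation shows that

$$h_n(v)^2+\frac{h_n'(v)^2}{2n+1-v^2}$$

increases with $|v|$ on $v^2<2n+1$. Its value at zero is at least $cn^{-1/2}$, because $h_{2j}(0)^2=\pi^{-1/2}4^{-j}\binom{2j}{j}$ and $h_n'(0)=\sqrt{2n}\,h_{n-1}(0)$. Therefore $W_i\le C\sqrt n$. It follows that $|b_k|\le C(n^{3/2}+\sqrt{k+1})$, and hence $E\le Cn^{3/2}e^{-2\theta n}$.

**Step Three: part (i).** Rescale to $\sigma=1$ and let $\tau=\coth\theta$. For a rule $\sum_iw_i\delta_{t_i}$, put $y_i=\sqrt\tau t_i$ and $W_i=\sqrt{2\pi\tau}\,w_ie^{t_i^2/2}$. By Lemma D.1, its squared MMD equals $c_\theta E^2/(2\pi\tau)$. Steps One and Two prove (i).

**Step Four: part (ii).** Set

$$A_1=1+\sigma^{-2},\qquad A_2=\frac{1+2\sigma^2}{2(1+\sigma^2)},\qquad y=x\sqrt{A_1\tanh\theta},\qquad v=z\sqrt{A_2\tanh\theta}.$$

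Here $A_1A_2=\cosh^2\theta$. Let $\phi$ be the standard normal density. Formula (1) with $s=\theta/2$ becomes

$$\frac{\phi(z-x)}{\sqrt{g(z)}}=C\,e^{x^2/(2\sigma^2)}\sum_ke^{-\theta k}h_k(y)h_k(v).$$

Let $u=\sum_iw_i\phi(\cdot-x_i)$, and integrate in $x$ against $\sum_iw_i\delta_{x_i}-\mathcal N(0,\sigma^2)$. For positive constants $C_1,C_2$ depending only on $\sigma$,

$$\frac{u-g}{\sqrt g}=C_1\sum_ke^{-\theta k}b_kh_k(v),\qquad\text{with }W_i=C_2w_ie^{x_i^2/(2\sigma^2)}.\tag{14}$$

Thus $\chi:=\|(u-g)/\sqrt g\|_{L^2}$ is a constant multiple of $E$.

The rule in Step Two has positive weights, and $|\sum_iw_i-1|\le\chi$. Once $\chi\le1/2$, normalizing the weights increases $\chi$ by a factor of at most four. This proves the upper bound for $\chi^2$, after adjusting $C$ for small $n$.

For the lower bound, take any mixture $u$ and the coefficients $a_k$ from (13). Define

$$T(z)=g(z)^{-1/2}\sum_{k\le2n}e^{\theta k}a_kh_k(v).$$

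By (13) and (14), $|\int T(u-g)|$ is a positive constant, and $\|T\sqrt g\|_{L^2}\le C\sqrt n\,e^{2\theta n}$.

Since $\tanh^2\theta=1/(1+2\sigma^2)$, we have $g(z)^{-1/2}=C\exp(v^2\tanh\theta/2)$. Inequality (2) with $s=\theta$ now gives $\|T\|_\infty\le C\sqrt n\,e^{4\theta n}$. Write $H=\|\sqrt u-\sqrt g\|_{L^2}$. The identity

$$u-g=(\sqrt u-\sqrt g)^2+2\sqrt g(\sqrt u-\sqrt g)$$

then yields $c\le\sqrt n\,(e^{4\theta n}H^2+e^{2\theta n}H)$. Hence $H^2\ge c'n^{-1}e^{-4\theta n}$. The inequalities $H^2\le\operatorname{KL}\le\chi^2$ complete the proof. ∎

## Appendix D: Auxiliary Results

In the first two lemmas, $\lambda>0$ is a lengthscale, $\sinh\theta=\lambda/\sqrt2$ and $\tau=\coth\theta$.

**Lemma D.1 (Hermite description of the RKHS).** *The space $\mathcal H_\lambda(\mathbb R)$ consists of the functions*

$$\varphi(t)=e^{t^2/2}\sum_ka_kh_k(\sqrt\tau t)\qquad\text{with}\qquad\|\varphi\|_\lambda^2=c_\theta^{-1}\sum_ke^{2\theta k}a_k^2<\infty.$$

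*Proof.* Apply (1) with $s=\theta$, $y=\sqrt\tau t$ and $y'=\sqrt\tau t'$. Since $\tau/\sinh2\theta=1/\lambda^2$,

$$k_\lambda(t,t')=c_\theta\sum_ke^{-2\theta k}\,e^{t^2/2}h_k(\sqrt\tau t)\;e^{t'^2/2}h_k(\sqrt\tau t').$$

This feature expansion gives the claim, because orthogonality makes the coefficients $a_k$ unique. ∎

**Lemma D.2 (Restricted range).** *Let $0<\beta<\theta\tau$. There is $c>0$ such that, for all sufficiently large $\Lambda$ and all $\varphi\in\mathcal H_\lambda(\mathbb R)$,*

$$\sup_{t^2/2\ge\Lambda}|\varphi(t)|e^{-t^2/2}\le e^{-c\Lambda}\sup_{t^2/2\le\Lambda}|\varphi(t)|e^{-t^2/2}+e^{-\beta\Lambda}\|\varphi\|_\lambda.$$

*Proof.* Denote the outer and inner suprema by $M_{\rm out}$ and $M_{\rm in}$. Choose $\zeta<1$ with $\zeta\theta\tau>\beta$, and let $m=\lfloor\zeta\tau\Lambda\rfloor$. The coefficients in Lemma D.1 satisfy

$$|a_k|\le C\sqrt{k+1}\,(M_{\rm in}+M_{\rm out}),\qquad \sum_{k>m}|a_k|\le Ce^{-\theta m}\|\varphi\|_\lambda.$$

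Fix $s>0$ with $\tanh s>\zeta s$. For $k\le m$ and $t^2/2\ge\Lambda$, (2) gives

$$|h_k(\sqrt\tau t)|\le Ce^{-\tau\Lambda(\tanh s-\zeta s)}.$$

Summing the series, we find that for some $c>0$ and all large $\Lambda$,

$$M_{\rm out}\le e^{-2c\Lambda}(M_{\rm in}+M_{\rm out})+Ce^{-\theta m}\|\varphi\|_\lambda.$$

Absorbing $M_{\rm out}$ into the left-hand side proves the claim. ∎

**Lemma D.3 (Localization of gradients).** *Suppose Assumption 4.1 holds, and let $0<a<\alpha$. There are $\delta\in(0,1/4)$ and $c>0$ such that, for all large $N$ and all $f\in\mathcal H_\ell$,*

$$\sup_{V(y)\ge(1-2\delta)L}|\nabla f(y)|e^{-V(y)}\le N^{-c}\sup_y|\nabla f(y)|e^{-V(y)}+N^{-a}\|f\|_\ell.$$

*Proof.* If $a<1$, choose $\delta\in(0,1/4)$ with $2\delta<1-a$ and use (F1).

Otherwise $p\ge2$. Choose $\lambda$ whose associated exponent $\theta\tau$ exceeds $a$. If $p=2$, we can do this with $\ell':=\lambda\sigma<\ell$. If $p>2$, set $\ell'=\ell/2$. Choose $\beta<\theta\tau$ and $\delta\in(0,1/4)$ with $\beta(1-2\delta)>a$, and let $\Lambda=(1-2\delta)L$.

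Fix unit vectors $u,v$. Define $r>0$ by $V(ru)=\Lambda$, and put $s=r/\sqrt{2\Lambda}$. Uniformly in $u$, we have $s\asymp L^{1/p-1/2}$. Moreover, $s\le\sigma$ when $p=2$. Hence $\lambda s\le\ell'$ for large $N$ in both cases. By (F2), (F3) and rescaling,

$$\varphi(t):=\partial_vf(stu)\qquad\text{satisfies}\qquad\|\varphi\|_\lambda\le N^{o(1)}\|f\|_\ell.$$

Homogeneity gives $V(stu)=\Lambda\,(t^2/(2\Lambda))^{p/2}$. Since $p\ge2$, this is at most $t^2/2$ when $t^2/2\le\Lambda$, and at least $t^2/2$ otherwise. For $t^2/2\ge\Lambda$, Lemma D.2 therefore yields

$$|\varphi(t)|e^{-V(stu)}\le e^{-c'\Lambda}\sup_y|\nabla f(y)|e^{-V(y)}+N^{-\beta(1-2\delta)+o(1)}\|f\|_\ell,$$

with $c'>0$ independent of $u$ and $v$. Taking suprema over $u$, $v$ and $t$ completes the proof. ∎
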